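# Whom Should Agents Care About? Altruism Design in Sequential Networked Public Goods Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Should people care most about those whom their actions affect directly, or are long-range altruistic ties useful? How much is lost when each person can care about only a few others? We answer these questions, raised by Yu, Kempe and Vorobeychik, for binary networked public goods games in which fully informed agents move one at a time. A principal who knows the interaction network, but not the payoffs, chooses altruism weights in $[0,1]$.

We first show that every game has a welfare-optimal subgame perfect equilibrium if and only if the altruism network contains a certain hierarchy, whose edges can span the whole network. Our main result assumes bounded degrees and bounded marginal externalities. If each agent cares about at most $\kappa$ agents, then the smallest welfare loss that can be guaranteed over all games and equilibria is, up to constant factors, the number of edges that must be deleted to leave components of size at most $\kappa$. Disjoint communities are therefore optimal up to a constant factor on every such network. If only each agent's total altruism is bounded by $\kappa$, and equilibria may use public randomization, the lower bound holds with components of size $O(\kappa^{1+\varepsilon})$. A weaker lower bound holds for games with a unique equilibrium.

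## 1 Introduction

Decisions to vaccinate, to secure a computer, or to maintain a shared resource are rarely made all at once. People watch what others have done and anticipate what others will do. One person's effort therefore has two effects: it helps her neighbors, and it changes later decisions, which may affect people she never meets. Concern for her neighbors makes her internalize the first effect, but not necessarily the second.

Yu, Kempe and Vorobeychik [2021] proposed treating the network of who cares about whom as an object of design. They studied the cost of modifying it so that a given profile of a given public goods game becomes a Nash equilibrium. They closed with a structural question. For a broad class of games, should the altruism network be aligned with the network of externalities, or can long-range edges help? They also asked what changes when an agent's capacity for altruism is bounded.

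With simultaneous moves, long-range edges have no effect on Nash equilibria, because a unilateral deviation leaves distant payoffs unchanged. We therefore study the questions when agents move in sequence. Since the aim is to relate the two networks, we ask for one altruism network that performs well for all payoffs. Altruism weights lie in $[0,1]$ throughout.

Our first result characterizes full efficiency. The order of moves gives each agent a *sphere of influence*, and any two spheres are nested or disjoint. Every game has an optimal equilibrium exactly when each agent cares fully about her whole sphere. Alignment is thus necessary, but in general far from sufficient.

Our main result determines what bounded capacity can achieve. A simple design cuts the network into communities of at most $\kappa$ agents who care fully about one another. When marginal externalities are at most 1, it loses at most two units of welfare per cut edge. One might hope to do much better with overlapping circles of concern, weights that decay with distance, random long-range ties, or a well-chosen order of moves. We show that on every bounded-degree network, if each agent cares about at most $\kappa$ agents, these options improve the worst-case loss by at most a constant factor. With public randomization, a slightly weaker bound covers agents who spread a bounded total weight over arbitrarily many others. Some consequences are shown below.

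| Interaction network | Best worst-case loss, caring about $\kappa\le n/2$ agents each | Altruism edges needed for zero loss, in the best order |
|---|---|---|
| Path | $\Theta(n/\kappa)$ | $\Theta(n\log n)$ |
| Square grid | $\Theta(n/\sqrt\kappa)$ | $\Theta(n^{3/2})$ |
| Bounded-degree expander | $\Theta(n)$ | $\Theta(n^2)$ |

The tight loss bounds concern the worst equilibrium. For a principal who can select the equilibrium, we prove a weaker lower bound.

**Related Work.** We use the networked public goods model of Bramoullé and Kranton [2007] with binary actions, and the linear altruism of Ledyard [1995]. Maiti and Dey [2022] refine the complexity results of Yu et al. The effect of given altruistic preferences on efficiency is studied by Chen et al. [2011], Rahn and Schäfer [2013] and, for disjoint groups, Han et al. [2019]. Apt and Schäfer [2014] ask how much uniform altruism makes an optimum stable. These papers concern simultaneous moves. Varian [1994] and Paes Leme et al. [2012] study sequential moves by selfish agents.

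Our spheres of influence adapt the elimination trees of nonserial dynamic programming [Bertelè and Brioschi, 1972], a method also used to coordinate agents with a common objective [Guestrin et al., 2001]. The sufficiency half of our characterization is that argument in strategic form.

The result closest to our main theorem is due to Hutchcroft et al. [2026]. They show that agents who communicate locally, and have no prior way to distinguish two actions, can coordinate nearly efficiently exactly on hyperfinite networks. Their obstruction is informational. Our agents observe everything, and the obstruction comes from incentives. Like them, we extract a partition by coupling neighbors' random choices of a leader, for which we use the rounding of Kleinberg and Tardos [2002]. Our inefficient equilibria use trigger strategies in the tradition of Friedman [1971].

## 2 Sequential Public Goods Games and Altruism

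**Binary Networked Public Goods Games.** Let $H=(V,E)$ be a simple undirected graph on $n$ agents, with maximum degree $d\ge1$ and neighborhoods $N(i)$. Agent $i$ chooses $x_i\in\{0,1\}$, where 1 means investing. Let $n_i=\sum_{j\in N(i)}x_j$. In a binary networked public goods game (BNPG), her egocentric utility is
$$U_i(x)=g_i(x_i,n_i)-c_ix_i,$$
where $c_i\ge0$ and $g_i$ is non-negative and non-decreasing in both arguments. Up to an additive constant, every function $u(x_i,n_i)$ that is non-decreasing in $n_i$ has this form: take $c_i$ large and $g_i=u+c_ix_i+c_i$. We use this fact when constructing games.

Welfare is $W=\sum_iU_i$. A game is *normalized* if $g_i(x_i,m+1)-g_i(x_i,m)\le1$ for all $i,x_i,m$.

**Altruism.** An altruism network is a matrix $A\in[0,1]^{n\times n}$ with $a_{ii}=1$. Agent $i$ maximizes the expectation of
$$U_i^A=\sum_{j\in V}a_{ij}U_j .$$
Yu et al. omit non-neighbors and other agents' costs from this sum, which makes no difference under simultaneous moves. We measure the demand on agent $i$ by her *altruism degree* and her *altruism weight*:
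$$\deg_i=|\{j:a_{ij}>0\}|,\qquad \mathrm{wt}_i=\sum_ja_{ij}\le \deg_i .$$
Both count $i$ herself. An *altruism edge* is a pair $(i,j)$ with $i\ne j$ and $a_{ij}>0$.

**Timing.** The agents know the game and $A$. Each moves once, in a fixed order, after observing all earlier moves. We name the agents $1,\dots,n$ in this order. An independent, uniformly distributed public signal is drawn before each move. *Equilibrium* means subgame perfect equilibrium. A *pure* equilibrium is deterministic and ignores the signals, and one always exists by backward induction. The signals are needed only for Theorem 5.1(b) and its consequences.

Sequential moves are what make worst-case guarantees possible. If $U_i=x_i(n_i-\frac12)$ and moves are simultaneous, then nobody investing is a Nash equilibrium for every $A$. It loses at least $n/2$ when $H$ has no isolated vertex.

## 3 Designing Altruism Networks

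The *loss* of an equilibrium is $\max_xW(x)$ minus its expected welfare. For fixed $H$ and a fixed order, let $\Lambda(A)$ be the supremum of the loss over all normalized BNPGs on $H$ and all their equilibria. Restricting to pure equilibria defines $\Lambda^{\rm pure}(A)$. Restricting to games with a unique equilibrium defines $\Lambda^{\rm uniq}(A)$. Thus
$$\Lambda^{\rm uniq}(A)\le\Lambda^{\rm pure}(A)\le\Lambda(A).$$

**Definition 3.1 (Robust Altruism Design).** **Given:** a graph $H$, an order of moves, and an integer capacity $\kappa\ge1$. **Goal:** choose $A$ with $\deg_i\le\kappa$ for all $i$ so as to minimize $\Lambda(A)$.

Our lower bounds hold for every order, so they also apply to a principal who chooses the order. We will also consider limits on altruism weights and on the total number of altruism edges.

The answers involve one graph parameter. For $s\ge1$, let $\mathrm{sep}_s(H)$ be the least number of edges whose deletion leaves no component with more than $s$ vertices.

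## 4 Hierarchies and Full Efficiency

An edge is *live at time $t$* if it has an endpoint $k\ge t$. Let $H_t$ be the graph on $V$ formed by these edges. The *sphere* $R_i(H)$ is the vertex set of the component of $i$ in $H_i$. The graphs $H_t$ shrink over time, so any two spheres are nested or disjoint. The *hierarchy of $H$* is the altruism network with $a_{ij}=1$ for $j\in R_i(H)$ and $a_{ij}=0$ otherwise.

**Theorem 4.1.** *Fix $H$, an order, and $A$. Every BNPG on $H$ has a welfare-maximizing equilibrium if and only if $a_{ij}=1$ for all $i$ and all $j\in R_i(H)$. If this condition fails, then $\Lambda^{\rm uniq}(A)>0$.*

This proof and the other longer proofs appear in the Supplementary Material. Since $N(i)\subseteq R_i(H)$, efficiency requires alignment. It also requires long-range edges: if $H$ is connected, the first mover must care about everyone.

Spheres shrink if the principal disregards a set $X$ of edges. The *community network* of $H-X$ has $a_{ij}=1$ when $i$ and $j$ lie in the same component of $H-X$, and $a_{ij}=0$ otherwise. It is symmetric and does not depend on the order.

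**Proposition 4.2.** *For every $X\subseteq E$ and every order, both the hierarchy and the community network of $H-X$ satisfy $\Lambda\le2|X|$ on $H$.*

*Proof.* Let $U_j^0$ be $j$'s utility when only her neighbors in $H-X$ are counted. Then $U^0_j\le U_j$ and $\sum_jU_j^0\ge W-2|X|$.

For the hierarchy, let $\mathcal P_t$ be the partition into components of $(H-X)_t$. For communities, let every $\mathcal P_t$ be the partition into components of $H-X$. For $S\in\mathcal P_t$, the sum $\sum_{j\in S}U_j^0$ does not depend on any agent $k\ge t$ outside $S$. Let $\Phi_t(S)$ be its maximum given $x_1,\dots,x_{t-1}$.

We claim that equilibrium play from any history at time $t$ gives $\mathbb E\sum_{j\in S}U_j\ge\Phi_t(S)$. This is clear for $t=n+1$, and we induct backward. If $t\notin S$, then $S\in\mathcal P_{t+1}$ and $\Phi_{t+1}(S)=\Phi_t(S)$. If $t\in S$, then $S$ is a union of parts $S'\in\mathcal P_{t+1}$, which depend on disjoint sets of later actions. Hence $\Phi_t(S)=\max_{x_t}\sum_{S'}\Phi_{t+1}(S')$. Agent $t$ maximizes exactly $\mathbb E\sum_{j\in S}U_j$, so by induction she obtains at least this amount.

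Summing the claim over $\mathcal P_1$ gives $\mathbb E\,W\ge\max_x\sum_jU_j^0(x)\ge\max_xW(x)-2|X|$. ∎

In particular, under the hierarchy of $H$ itself, every equilibrium is optimal.

## 5 Bounded Capacity for Altruism

### 5.1 Communities Are Optimal up to a Constant Factor

The main theorem is a converse to Proposition 4.2. Any altruism network with small capacity and small loss certifies that $H$ can be cut cheaply into small pieces.

**Theorem 5.1.** *Let $C=10^4$. The following hold for every $H$, every order, every $A$ and every $\kappa\ge1$.*

*(a) For altruism degrees,*
$$\mathrm{sep}_\kappa(H)\le Cd^2\,\Lambda^{\rm pure}(A)+d\,|\{i:\deg_i>\kappa\}| .$$

*(b) For altruism weights, if $0<\varepsilon\le1$ and $s=\kappa(2d\kappa)^\varepsilon$, then*
$$\mathrm{sep}_s(H)\le \frac{Cd^2}{\varepsilon}\,\Lambda(A)+2d\,|\{i:\mathrm{wt}_i>\kappa\}| .$$

*Both bounds remain true if losses are measured only over linear games $U_v=b_vn_v-c_vx_v$ with $b_v\in\{0,1\}$ and $0\le c_v\le2d^2$.*

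The idea is as follows. Suppose agent $k$ can give a neighbor $j$ one unit of benefit at cost $a_{kj}$. She is indifferent about doing so. An earlier agent $i$ is not, unless $a_{ij}=a_{ik}a_{kj}$. So $k$ can credibly threaten $i$ into making a wasteful investment.

The difficulty is that many agents must be threatened through the same edges, and an altruist may accept punishment in order to release her friends from the threat. We choose a weighted set of *leaders* for most of whom this sacrifice is not worthwhile. The same leaders define a random partition of $H$, and the waste that can be enforced bounds the number of edges it cuts.

Combining the theorem with Proposition 4.2 solves the design problem up to constants.

**Corollary 5.2.** *Fix $d$. For every $H$ of maximum degree at most $d$, every order and every integer $\kappa\ge1$, the optimum of Robust Altruism Design is $\Theta(\mathrm{sep}_\kappa(H))$. A single community network attains this bound for all orders. An $O(\log 2\kappa)$-approximation can be computed in polynomial time.*

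The last statement uses the polynomial-time algorithm of Lee [2017, Theorem 1.4], which for $\kappa\ge2$ deletes $O(\log\kappa)\cdot\mathrm{sep}_\kappa(H)$ edges and leaves components of size at most $\kappa$.

Part (b) covers diffuse altruism, such as a weak sense of duty toward everyone. For fixed $d$ and $\mathrm{wt}_i\le\kappa$ for all $i$, taking $\varepsilon=1/\log_2(2d\kappa)$ gives $\Lambda(A)=\Omega(\mathrm{sep}_{2\kappa}(H)/\log2\kappa)$.

Taking $\varepsilon=1$ gives a dichotomy. A family of graphs is *hyperfinite* [Elek, 2007] if for every $\eta>0$ there is an $s$ such that $\mathrm{sep}_s(H)\le\eta|V(H)|$ throughout the family.

**Corollary 5.3.** *A family of graphs of bounded degree is hyperfinite if and only if, for every $\eta>0$, there is a $\kappa$ such that every member has an order and an altruism network with $\max_i\mathrm{wt}_i\le\kappa$ and $\Lambda\le\eta|V(H)|$.*

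Bounded-degree planar graphs are hyperfinite [Lipton and Tarjan, 1980]. Bounded-degree expanders have $\mathrm{sep}_{n/2}=\Omega(n)$. On them, part (b) with $\varepsilon=0.01$ shows that even weight $n^{0.99}$ per agent leaves $\Lambda=\Omega(n)$. By comparison, completely selfish agents have $\Lambda\le dn$, by Proposition 4.2 with $X=E$.

### 5.2 A Budget on Altruism Edges

If only the total number of altruism edges is limited, the principal can concentrate them on a few early movers. Hierarchies then take the place of communities.

**Theorem 5.4.** *Suppose that $A$ has $K$ altruism edges and worst-case loss $\Lambda(A)$ in some order. Then there are a set $X\subseteq E$ and an order in which the hierarchy of $H-X$ has at most $16dK$ altruism edges and worst-case loss at most $4Cd^2\Lambda(A)$.*

*Moreover, the least number $K^*$ of altruism edges that gives $\Lambda=0$ in some order satisfies*
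$$\frac1d\sum_{s=1}^n\mathrm{sep}_s(H)\le K^*\le8\sum_{s=1}^n\mathrm{sep}_s(H).$$

A similar sum over scales appears in hierarchical clustering [Charikar and Chatziafratis, 2017]. The table in the introduction follows because, for $s\le n/2$, the value of $\mathrm{sep}_s$ is $\Theta(n/s)$ on paths, $\Theta(n/\sqrt s)$ on square grids, and $\Theta(n)$ on bounded-degree expanders.

### 5.3 Games with a Unique Equilibrium

The equilibria behind Theorem 5.1 rely on how indifferent agents break ties. A guarantee that tolerates small modeling errors cannot ignore the pure ones. Indeed, any pure equilibrium becomes the unique equilibrium once each agent has an arbitrarily small taste for following it.

Still, Yu et al. allow the principal to suggest an equilibrium. The next bound applies to such a principal as well.

**Theorem 5.5.** *For every $H$, every order and every $A$ with $\mathrm{wt}_i\le\kappa$ for all $i$,*
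$$\Lambda^{\rm uniq}(A)\ge\frac{\mathrm{sep}_{2\kappa}(H)^2}{400\,d^3\,n\ln(2\kappa)} .$$

On bounded-degree expanders with $\kappa\le n/4$, this is $\Omega(n/\log2\kappa)$.

## 6 Conclusion

When agents look ahead, caring about neighbors does not guarantee efficiency. The exact requirement is that each agent care about her sphere of influence. When each agent can care about only a few others, a partition into communities gives the best worst-case guarantee on every bounded-degree network, up to a constant factor.

Three gaps remain. We do not know whether Theorem 5.1(b) holds with $s=O(\kappa)$, a factor independent of $\kappa$, and pure equilibria. We do not know the right dependence on $d$. Finally, Theorem 5.5 does not match Proposition 4.2, so the best guarantee for a principal who can select equilibria remains open.

# Supplementary Material

## A Proof of Theorem 4.1

Call a game *generic* if $U_k^A(x)\ne U_k^A(x')$ whenever $x_k\ne x'_k$. Each such difference is affine in the costs, with coefficient $\pm1$ on $c_k$. Hence arbitrarily small increases in the costs make any game generic. In a generic game backward induction meets no ties, so the equilibrium is unique and pure.

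**Lemma A.1.** *In a generic game, changing $x_t$ at any history, with equilibrium play afterward, changes $U_j$ only for $j\in R_t(H)$. This remains true if some agents are restricted to action 0.*

*Proof.* We show the following by backward induction. Under equilibrium play from time $t$, the utilities in a component $S$ of $H_t$ depend only on the earlier actions of agents in or adjacent to $S$. For $t=n+1$ this is immediate.

Every component of $H_t$ other than $R_t$ is a component of $H_{t+1}$. Agent $t$ is neither in it nor adjacent to it, because all her edges are live at time $t$. Its utilities therefore do not depend on $x_t$. This proves the lemma for $t$, and the inductive claim for these components.

The remaining component $R_t$ is a union of components of $H_{t+1}$. So $t$'s comparison of her two actions, her choice, and the resulting utilities in $R_t$ depend only on earlier actions in or adjacent to $R_t$. ∎

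**Sufficiency.** Suppose that $a_{tj}=1$ for all $t$ and all $j\in R_t$. In a generic game, Lemma A.1 shows that each agent chooses the continuation with higher welfare. By backward induction, the equilibrium maximizes $W$.

An arbitrary game is a limit of generic ones. There are finitely many pure strategy profiles, so one of them is the equilibrium along a subsequence. It remains an equilibrium, and remains optimal, in the limit.

**Necessity.** Let $i$ be the latest agent who has some $j\in R_i$ with $a_{ij}<1$. Let $P$ be a shortest path from $i$ to $j$ in $H_i$. Call $v\in P$ *active* if $v\ge i$, and *passive* otherwise. No two passive vertices are consecutive on $P$, and any chord of $P$ in $H$ joins two passive vertices.

Give agents outside $P$ zero benefit. Give them, and the passive agents, costs so large that they never invest. Play then reduces to a game on the graph $P$ in which passive agents are restricted to action 0.

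For active $v$, let $\alpha_v$ count her active neighbors on $P$, and let $\beta_v$ count her passive neighbors in the interior of $P$. Give her utility
$$x_v\bigl(\min(n_v,\alpha_v)-\alpha_v-\beta_v\bigr).$$
Give an interior passive vertex $w$ benefit $2\cdot\mathbf 1[n_w\ge2]$. If $j$ is passive, give her benefit 0.

Two successive active agents $u,v$ contribute $2x_ux_v-x_u-x_v=-|x_u-x_v|$ to welfare, whether or not a passive vertex lies between them. So welfare is minus the number of such pairs who disagree.

Now add $\gamma x_i$ to $U_i$ and $\sigma\xi/4$ to $U_j$. Here $\gamma\in\mathbb R$ and $\sigma\in\{0,1\}$ are parameters, and $\xi$ is $x_j$ if $j$ is active and $\min(n_j,1)$ otherwise. Let $\Delta_v$ be the change in $U_v$ when all active agents switch from 0 to 1, and put
$$G=\sum_v(a_{iv}-1)\Delta_v .$$
The number $G$ does not depend on $\gamma$. Its values for the two choices of $\sigma$ differ by $(1-a_{ij})/4$. Choose $\sigma$ so that $G\ne0$, and then $\gamma$ so that $\sum_v\Delta_v=-G/2$. Then $\sum_va_{iv}\Delta_v=G/2$. Of the two unanimous outcomes, $i$ thus strictly prefers the one with strictly lower welfare.

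Perturb the costs slightly to make the game generic. Every active $k>i$ has weight 1 on $R_k(P)\subseteq R_k(H)$. By Lemma A.1 applied to $P$, play after $i$ maximizes welfare given $x_i$. A disagreement costs 1, while the term $\sigma\xi/4$ is worth at most $1/4$, so all active agents copy $i$. She then chooses the worse unanimous outcome. Halving all utilities normalizes the game. ∎

## B Proof of Theorem 5.1

### B.1 Threats in linear games

We always write an edge as $e=\{j,k\}$ with $j<k$. For $i<k$, define
$$D_{ie}=|a_{ij}-a_{ik}a_{kj}|\le1,$$
and set $D_{ie}=0$ for $i\ge k$. The formula also gives 0 at $i=k$. A pair $(i,e)$ with $i<k$ is *near* if $i\in N(j)$, and *far* otherwise. Let $F_{ie}=D_{ie}$ for far pairs, and $F_{ie}=0$ in all other cases.

All games in this proof have the form $U_v=b_vn_v-c_vx_v$ with $b_v\in\{0,1\}$, so the effects of different actions add. Let
$$\nu_k=\sum_{v\in N(k)}a_{kv}b_v .$$
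An agent with cost $c_k=\nu_k$ is indifferent between her actions, provided nobody reacts to them. If in addition $j$ is her only neighbor with $b_j=1$, then her investment changes $U_i^A$ by $a_{ij}-a_{ik}a_{kj}$.

We use the following random *setup*, with all choices independent. Each $b_v$ equals 1 with probability $1/(2d)$. Each agent is a *candidate* with probability $1/2$. Each agent $v$ receives a uniformly random default action $z_v$.

An edge $e=\{j,k\}$ is *armed* if $k$ is not a candidate and $j$ is her only neighbor with $b_j=1$. We then call $k$ its *enforcer*. No agent enforces two edges. A pair $(i,e)$ with $i<k$ is *usable* if:

1. $e$ is armed and $i$ is a candidate;
2. $z_k=\mathbf 1[a_{ij}\ge a_{ik}a_{kj}]$;
3. in case the pair is far, $b_v=0$ for all $v\in N(i)$.

These conditions require $b_j=1$, and $b_v=0$ for at most $2d-1$ other vertices. They also fix three fair coins. Each pair is therefore usable with probability at least
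$$\frac18\cdot\frac1{2d}\Bigl(1-\frac1{2d}\Bigr)^{2d-1}\ge\frac1{44d}.\tag{1}$$
If $(i,e)$ is usable and $c_k=\nu_k$, then $k$ lowers $U_i^A$ by exactly $D_{ie}$ when she *flips*, that is, plays $1-z_k$ instead of $z_k$.

**Lemma B.1.** *The quantity $M=\sum_k\sum_{v\in N(k)}(1-a_{kv})$ is at most $\Lambda^{\rm pure}(A)$.*

*Proof.* Take $b\equiv1$ and $c_k=\nu_k$ for all $k$. Never investing is an equilibrium with welfare 0. If everyone invests, welfare is $M$. ∎

**Lemma B.2.** *The sum of $D_{ie}$ over all near pairs is at most $88d^2\Lambda^{\rm pure}(A)$.*

*Proof.* Each edge belongs to at most $d$ near pairs. For each edge that has one, let $(i(e),e)$ be a near pair with the largest $D$. Let $\pi_i$ be the sum of $D_{ie}$ over usable pairs with $i(e)=i$. By (1), we can fix a setup in which $\sum_i\pi_i$ is at least a $1/(44d^2)$ fraction of the sum in the lemma.

Give each candidate $i$ cost $\nu_i+\pi_i\le d+d^2$, and every other agent $k$ cost $\nu_k$. Candidates invest at every history. The enforcer of $e$ flips exactly when $(i(e),e)$ is usable and $i(e)$ did not invest. Everyone else plays her default.

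Nobody reacts to non-candidates, so they are indifferent. A deviating candidate gains $\pi_i$ directly and loses $\pi_i$ through flips. This is therefore a pure equilibrium.

Removing the candidates' investments, with all other actions fixed, would raise welfare by at least $\sum_i\pi_i-M$. By Lemma B.1, $\sum_i\pi_i\le2\Lambda^{\rm pure}(A)$. ∎

### B.2 Sharing threats among leaders

Fix $p\ge1$. Call $\lambda\in[0,1]^n$ a *leader vector* if
$$\sum_{i\le l}\lambda_ia_{il}^p\le1\quad\text{whenever }\lambda_l>0.\tag{2}$$
For any $\lambda\in[0,1]^n$, define
$$L_e=\Bigl(\sum_i\lambda_iF_{ie}^p\Bigr)^{1/p},\qquad \delta_{ie}=\frac{\lambda_iF_{ie}^p}{L_e^{p-1}},\qquad\delta_i=\sum_e\delta_{ie},$$
with $\delta_{ie}=0$ if $L_e=0$. Note that $\sum_i\delta_{ie}=L_e$.

**Lemma B.3.** *Every leader vector satisfies $\sum_eL_e\le352d\,\Lambda(A)$. For $p=1$, the same holds with $\Lambda^{\rm pure}(A)$.*

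*Proof.* In both constructions, some candidates become *targets* and receive a cost $0<c_i\le\delta_i$. Each target belongs to a usable far pair, so her investment benefits nobody. It lowers $W$ by $c_i$, and each $U_h^A$ by $a_{hi}c_i$.

Every other agent $k$ has cost $\nu_k$ and plays her default unless told to flip. Nobody reacts to these agents, so only the targets' incentives need checking.

*The case $p=1$.* Let $\pi_i$ be the sum of $F_{ie}$ over usable pairs $(i,e)$. By (1), fix a setup with $\sum_i\lambda_i\pi_i\ge\sum_eL_e/(44d)$. Put $T_i=\sum_{l\ge i}a_{il}\lambda_l\pi_l$. By (2),
$$\sum_i\lambda_iT_i=\sum_l\lambda_l\pi_l\sum_{i\le l}\lambda_ia_{il}\le\sum_l\lambda_l\pi_l .$$
So the agents with $T_i\le2\pi_i$ carry at least half of $\sum_i\lambda_i\pi_i$. Those among them with $\lambda_i\pi_i>0$ are the targets, with $c_i=\lambda_i\pi_i/2$.

Targets invest until one of them refuses. If $i$ is the first to refuse, later targets do not invest, and the enforcers of all edges $e$ with $(i,e)$ usable flip. Actions after the first refusal trigger nothing, so later targets are right not to invest.

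The first refusal gains $i$ at most $T_i/2\le\pi_i$ in saved costs, counting both her own and those of agents she cares about. It costs her at least $\pi_i$ through flips. We thus have a pure equilibrium with loss at least $\sum_{\text{targets}}c_i\ge\sum_eL_e/(176d)$.

*The case $p>1$.* Put $T_{ie}=\sum_{l\ge i}a_{il}\delta_{le}$. If $L_e>0$, then Hölder's inequality and (2) give
$$\sum_{i:\,\delta_{ie}>0}\delta_{ie}\frac{T_{ie}}{F_{ie}}
=\sum_l\delta_{le}\sum_{i\le l}\frac{\lambda_iF_{ie}^{p-1}a_{il}}{L_e^{p-1}}
\le\sum_l\delta_{le}\Bigl(\sum_{i\le l}\lambda_ia_{il}^p\Bigr)^{1/p}\le L_e .$$
Call $(i,e)$ *good* if $\delta_{ie}>0$ and $T_{ie}\le2F_{ie}$. By Markov's inequality, the good pairs at $e$ carry at least half of $\sum_i\delta_{ie}=L_e$.

Let $y_{ie}=\delta_{ie}/4$ for good usable pairs, and $y_{ie}=0$ otherwise. By (1), fix a setup with $\sum_{i,e}y_{ie}\ge\sum_eL_e/(352d)$. The targets are the agents with $\sum_ey_{ie}>0$, and this sum is their cost $c_i$.

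All edges start out *free*. When target $i$ is about to move, the public signal *calls* her with probability
$$q_i=\max\Bigl\{0,\ \frac2{c_i}\sum_{e\text{ free}}y_{ie}-1\Bigr\}.$$
She invests exactly when called. If a called target $i$ refuses, the edges in
$$Q=\{e\text{ free}:y_{ie}>0\}$$
cease to be free, and their enforcers, who all move after $i$, flip. No other action changes the set of free edges.

An uncalled target has no reason to invest. Consider a called target $i$ at any history. Since $q_i>0$, we have $c_i\le2\sum_{e\in Q}y_{ie}$. Whether or not she refuses, no later refusal occurs in the continuation. Her refusal therefore lowers the expected payment $c_lq_l$ of each later target $l$ by at most $2\sum_{e\in Q}y_{le}$. Her total gain from saved costs is at most
$$2\sum_{e\in Q}\sum_{l\ge i}a_{il}y_{le}\le\frac12\sum_{e\in Q}T_{ie}\le\sum_{e\in Q}F_{ie}.$$
The right side is exactly what the flips cost her. So the strategies form an equilibrium. On its path every target invests, and the loss is at least $\sum_{i,e}y_{ie}$. ∎

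### B.3 From leaders to a partition

We fix parameters as follows.

- For part (a), let $p=1$, $s=\kappa$, $Z=\{i:\deg_i>\kappa\}$ and $\Lambda^*=\Lambda^{\rm pure}(A)$.
- For part (b), let $p=2+2/\varepsilon$, $s=\kappa(2d\kappa)^\varepsilon$, $Z=\{i:\mathrm{wt}_i>\kappa\}$ and $\Lambda^*=\Lambda(A)$.

Let $V'$ be the union of the components of $H$ with more than $s$ vertices. Only these need to be cut. Write $r^+=\max(r,0)$.

**Choosing leaders.** Set $\lambda_l=0$ outside $V'\setminus Z$. On the remaining coordinates, consider the map
$$\lambda_l\mapsto\min\Bigl\{\Bigl(1-\sum_{i<l}\lambda_ia_{il}^p\Bigr)^+,\ (\lambda_l+1-\delta_l)^+\Bigr\}.$$
It sends the unit cube to itself. It is continuous, also where $L_e=0$, because $0\le\delta_{le}\le L_e$. By Brouwer's theorem it has a fixed point $\lambda$.

The first term of the minimum ensures (2). The second ensures $\delta_l\le1$, so all costs used in Lemmas B.1–B.3 are at most $2d^2$.

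Call $l$ *covered* if $\sum_{i\le l}\lambda_ia_{il}^p\ge1$. If $l\in V'\setminus Z$ is uncovered, then $\lambda_l$ is strictly below the first term. It therefore equals the second, which forces $\delta_l\ge1$. Since $\sum_l\delta_l=\sum_eL_e$, at most $|Z|+\sum_eL_e$ agents in $V'$ are uncovered.

**Choosing labels.** Agent $v\in V'$ takes label $i$ with probability
$$f_v(i)=\min\Bigl\{\lambda_ia_{iv}^p,\ \Bigl(1-\sum_{h<i}\lambda_ha_{hv}^p\Bigr)^+\Bigr\},$$
and takes a private label with the remaining probability.

We couple these choices as in Kleinberg and Tardos [2002]. Draw a sequence of independent pairs, each consisting of a uniform label and a uniform threshold in $[0,1]$. Each $v$ takes the first label whose threshold is below her probability for that label. Then $v$'s label has distribution $f_v$. Two agents $j,k$ with overlap $o=\sum_i\min(f_j(i),f_k(i))$ agree with probability at least $o/(2-o)\ge1-2(1-o)$.

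We claim that if $e=\{j,k\}$ lies in $V'$ and its later endpoint $k$ is covered, then
$$1-o\le p\Bigl(1-a_{kj}+L_e+\sum_{i:\,(i,e)\text{ near}}D_{ie}\Bigr).\tag{3}$$

To prove this, for $i\le k$ let $m_i=\max(a_{ij},a_{ik})$ and
$$u_i=\min\Bigl\{\lambda_im_i^p,\ \Bigl(1-\sum_{h<i}\lambda_hm_h^p\Bigr)^+\Bigr\}.$$
Since $k$ is covered, $\sum_{i\le k}u_i=1$. Also $|a_{ij}-a_{ik}|\le D_{ie}+(1-a_{kj})m_i$. For each $i$ with $u_i>0$, the definitions and Bernoulli's inequality give
$$\min(f_j(i),f_k(i))\ge u_i\Bigl(\frac{\min(a_{ij},a_{ik})}{m_i}\Bigr)^p\ge u_i\Bigl(1-p(1-a_{kj})-p\frac{D_{ie}}{m_i}\Bigr).$$
Sum over these $i$. By Jensen's inequality and $u_i\le\lambda_im_i^p$,
$$\sum_iu_i\frac{D_{ie}}{m_i}\le\Bigl(\sum_iu_i\frac{D_{ie}^p}{m_i^p}\Bigr)^{1/p}\le\Bigl(\sum_i\lambda_iD_{ie}^p\Bigr)^{1/p}\le L_e+\sum_{i:\,(i,e)\text{ near}}D_{ie}.$$
The last step uses the triangle inequality and $\lambda_i\le1$. This proves (3).

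Delete every edge in $V'$ whose endpoints have different labels. At most $d(|Z|+\sum_eL_e)$ edges in $V'$ have an uncovered later endpoint. By (3) and Lemmas B.1–B.3, the expected number of deleted edges is at most
$$d|Z|+352d^2\Lambda^*+2p\,(1+352d+88d^2)\Lambda^*\le d|Z|+1234\,p\,d^2\Lambda^*.\tag{4}$$

**Part (a).** If $v$ has label $i$, then $i\notin Z$ and $a_{iv}>0$. Every label class therefore has at most $\kappa$ members, and (4) proves the claim.

**Part (b).** Let $\theta=(2d\kappa)^{-\varepsilon}$, so that $s=\kappa/\theta$ and $\theta^{p-2}=(2d\kappa)^{-2}$. In addition to the deletions above, isolate every $v$ whose label is an agent $i$ with $a_{iv}<\theta$. Each class retains at most $\kappa/\theta=s$ members. The expected number of agents isolated in this step is at most
$$\sum_i\lambda_i\sum_va_{iv}\theta^{p-1}\le|V'|\,\kappa\,\theta^{p-1}.$$

A connected graph on $m>s$ vertices needs at least $\lceil m/s\rceil-1\ge m/(2s)$ deletions to leave components of size at most $s$. Hence $|V'|\le2s\cdot\mathrm{sep}_s(H)$. The expected number of additional deletions is thus at most
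$$2d\kappa^2\theta^{p-2}\,\mathrm{sep}_s(H)\le\tfrac12\mathrm{sep}_s(H).$$
Together with (4), this gives $\mathrm{sep}_s(H)\le2d|Z|+2468\,p\,d^2\Lambda^*$. Since $p\le4/\varepsilon$, the theorem follows. ∎

## C Proof of Theorem 5.4

Let $X_t$ be an edge set attaining $\mathrm{sep}_{2^t}(H)$, so that $X_0=E$. Let $T\ge0$ be least with $|X_T|\le2Cd^2\Lambda(A)$, and take $X=X_T$. Proposition 4.2 gives the bound on the loss.

The *level* of an agent is the largest $t<T$ for which she is incident to an edge of $X_t$. Order the agents by decreasing level. Agents without a level are isolated in $H-X$ and move last.

When an agent of level $t$ moves, each edge of $X_{t+1}$ is either deleted or no longer live. Her sphere in $H-X$ thus has at most $2^{t+1}$ members. There are at most $2|X_t|$ agents of level $t$, so the hierarchy has at most $4\sum_{t<T}2^t|X_t|$ altruism edges.

For $t<T$, Theorem 5.1(a) and the choice of $T$ give $|X_t|\le2d\,|\{i:\deg_i>2^t\}|$. Hence
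$$4\sum_{t<T}2^t|X_t|\le8d\sum_i\ \sum_{t:\,2^t\le\deg_i-1}2^t\le16dK.$$

For the upper bound on $K^*$, use the same construction with $T$ least such that $X_T=\emptyset$. Since $\mathrm{sep}_s$ is non-increasing in $s$, we have $\sum_t2^t|X_t|\le2\sum_{s=1}^n\mathrm{sep}_s(H)$. For the lower bound, sum Theorem 5.1(a) over $\kappa=1,\dots,n$ with $\Lambda=0$, using $\sum_\kappa|\{i:\deg_i>\kappa\}|=\sum_i(\deg_i-1)$. ∎

## D Proof of Theorem 5.5

Let $\rho=\mathrm{sep}_{2\kappa}(H)/n\le d/2$. We may assume $\rho>0$. Put $\ell=\lceil4d\ln(2\kappa)/\rho\rceil$. A path is *flawed* if it has at most $\ell$ edges, starts at its earliest vertex $i$, and ends at a vertex $j$ with $a_{ij}<1/2$.

While the remaining graph contains a flawed path, choose one with the latest start and, subject to that, the fewest edges. Remove its vertices and their neighbors. This produces $r$ induced paths that are pairwise disjoint and non-adjacent.

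**There are many paths.** Isolating all removed vertices takes at most $rd(d+1)(\ell+1)$ deletions. We partition the rest by ball growing [Awerbuch, 1985].

Let $i$ be the earliest remaining agent, and let $B_t$ be her ball of radius $t$ in the remaining graph. There is no flawed path, so $a_{iv}\ge1/2$ on $B_\ell$, and $|B_\ell|\le2\kappa$. Some $t<\ell$ therefore has
$$|B_{t+1}|\le(2\kappa)^{1/\ell}|B_t|\le\Bigl(1+\frac{2\ln(2\kappa)}{\ell}\Bigr)|B_t|.$$
Cut off $B_t$, which takes at most $d\,|B_{t+1}\setminus B_t|$ deletions, and repeat. In total this deletes at most $2dn\ln(2\kappa)/\ell\le\rho n/2$ edges.

All components now have at most $2\kappa$ vertices, so $rd(d+1)(\ell+1)\ge\rho n/2$. Since $\ell+1\le6d\ln(2\kappa)/\rho$,
$$r\ge\frac{\rho^2n}{24d^3\ln(2\kappa)}.$$

**Each path loses $1/16$.** Give agents off the paths zero benefit and prohibitive costs. On a chosen path $P$ from $i$ to $j$, let $\alpha_v$ be the degree of $v$ in $P$, and set
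$$U_v=x_v\bigl(\min(n_v,\alpha_v)-\alpha_v+\tau_v\bigr).$$
Then add $x_j/4$ to $U_j$ and subtract $3x_i/16$ from $U_i$. The numbers $\tau_v>0$ sum to less than $1/16$ on each path. We choose them and the prohibitive costs so that the game is generic. The game is normalized. By Lemma A.1, applied to the union of the paths, an agent's move changes utilities only on her own path.

We show by backward induction that an agent $k>i$ on $P$ copies the earlier agents on $P$ whenever they are unanimous.

- Suppose they all invested. Investing leads to unanimous investment. Given $x_i=1$, this maximizes every $U_v$ on $P$, and it makes $U_k$ strictly larger than not investing does. So $k$ invests.
- Suppose none invested. Not investing gives $k$ utility 0 from $P$. If she invests, walk from $k$ toward $i$ in the resulting outcome, and let $v$ be the last vertex of the unbroken run of investors. This run contains no agent earlier than $k$. Since $P$ had the latest start among flawed paths, $a_{kv}\ge1/2$. Agent $v$ has a non-investing neighbor on $P$, so $k$'s utility from $P$ is at most $-\frac12+\frac14+\frac1{16}<0$. So $k$ does not invest.

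Agent $i$ therefore chooses between the two unanimous outcomes. Investing gives her less than $-\frac3{16}+\frac18+\frac1{16}=0$ from $P$, so nobody on $P$ invests. Unanimous investment would have produced welfare above $\frac14-\frac3{16}=\frac1{16}$.

The unique equilibrium thus loses at least $r/16$, which proves the theorem. ∎
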